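# One alignment for all Procrustes based geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bures-Wasserstein and Alpha-Procrustes distances are values of orthogonal Procrustes problems, and their robust versions change the way the residual is measured. The optimal alignment changes with the norm, and the classical polar solution can lose a factor logarithmic in the dimension. We prove that one alignment nevertheless suffices. For any two real matrices $A,B$ of the same size, a single orthogonal $U$ minimizes $A-BU$ within a factor $35$ in all unitarily invariant norms at once. Likewise, any two centered Gaussian measures on a Hilbert space have a single coupling that is optimal, up to an absolute constant, for every robust generalized Bures-Wasserstein distance with a rotation invariant family of weights, convex or not. We also show that the projection robust Wasserstein distance between Gaussians, although NP-hard to compute, is always within a factor $2$ of its convex relaxation. The main tool is a truncation of symmetric matrices in which a Gaussian optimal transport map plays the role that outer functions play in Hardy spaces.

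## 1 Introduction & motivations

Covariance matrices and operators are commonly compared by aligning their factors. The Bures-Wasserstein (BW) distance is $\min_U\|X^{1/2}-Y^{1/2}U\|_2$, where $U$ is orthogonal and $\|\cdot\|_2$ is the Frobenius norm [4]. Other powers of $X$ and $Y$ give the Alpha-Procrustes distances [3], and a Mahalanobis weight gives the generalized Bures-Wasserstein (GBW) distance [2]. Goomanee, Han, Jawanpuria and Mishra [1] combine these constructions on Hilbert spaces. To cope with noise in high dimension, they then maximize over the weight, which yields the robust GBW distance.

Robustness costs the closed form. Each family of weights has its own optimal coupling, and so does each order $k$ of the subspace robust distance of Paty and Cuturi [5] and each spectral Wasserstein distance of Peyré [6]. The family of rank $k$ projections, which defines the projection robust distance, is not even convex. The general comparison inequalities of [5] depend on the dimension, so they say nothing on a Hilbert space.

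The same difficulty is old in matrix analysis. A polar factor minimizes $A-BU$ in the Frobenius norm [7]. When $B=I$ it does so in every unitarily invariant norm [8], but for general $B$ the minimizer depends on the norm [9, 10]. In practice one uses local search or substitutes the Frobenius solution [11].

**The main result of this work is that, up to an absolute constant, one alignment solves all of these problems simultaneously.** It depends only on the two objects being compared, so it can be fixed before a norm or a rotation invariant family of weights is chosen. **The second result is that for Gaussians the convex relaxation of the projection robust distance loses at most a factor $2$**, for every order and in every dimension.

The closest earlier results on simultaneous approximation concern a linear problem. Kaftal, Larson and Weiss [12] showed that the distances from a matrix to the triangular matrices in the Hilbert-Schmidt and operator norms are attained, up to constants, by one triangular matrix. Pisier [13] proved this for the trace and operator norms, as a noncommutative form of Jones' theorem [14]. Our main theorem is a nonlinear counterpart, with an orthogonal orbit in place of the triangular matrices. Its proof borrows truncation by outer functions and a squaring device from Hardy space theory (see [15]), and a decomposition over scales in the spirit of [16].

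On the transport side, Mueller and Jaakkola [17] gave special conditions under which the relaxation of order one is nearly tight. Nguyen [18] bounds the subspace robust distance from below by sums of one dimensional costs. We are not aware of an earlier dimension-free bound, for general $k$, on the ratio of the two robust distances between Gaussians.

Throughout, $\mathcal H$ is a real separable Hilbert space, possibly $\mathbb R^m$, and $A^*$ is the adjoint of $A$. For a bounded operator $V\succeq0$ we put
$$\lambda_j(V)=\sup_{\dim E=j}\ \min_{u\in E,\ |u|=1}\langle Vu,u\rangle ,$$
with $\lambda_j=0$ for $j>\dim\mathcal H$. The singular values are $s_j(D)=\lambda_j(DD^*)^{1/2}$, and the Ky Fan norms are $\|D\|_{(k)}=\sum_{j\le k}s_j(D)$. The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. All projections are orthogonal. For $\Omega,V\succeq0$, the symbol $\operatorname{tr}(\Omega V)$ means $\operatorname{tr}(V^{1/2}\Omega V^{1/2})\in[0,\infty]$.

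**Definition 1.1 (Displacement operators and robust distances).** For bounded $X,Y,\Omega\succeq0$, let
$$\mathcal V(X,Y)=\left\{X+Y-K-K^*:\ \begin{pmatrix}X&K\\K^*&Y\end{pmatrix}\succeq0\right\},\qquad f(\Omega)=\inf_{V\in\mathcal V(X,Y)}\operatorname{tr}(\Omega V).$$
The projection robust and subspace robust distances of order $k$ are given by
$$\mathcal P_k^2=\sup_P f(P),\qquad \mathcal S_k^2=\inf_{V\in\mathcal V(X,Y)}\ \sup_P\operatorname{tr}(PV)=\inf_{V\in\mathcal V(X,Y)}\|V\|_{(k)},$$
where $P$ runs over the projections of rank at most $k$.

If $X$ and $Y$ are trace class, then $\mathcal V(X,Y)$ is the set of operators
$$V_\pi=\int (x-y)(x-y)^*\,d\pi(x,y),$$
where $\pi$ couples $\mathcal N(0,X)$ and $\mathcal N(0,Y)$. Here $K$ is the cross-covariance, and every admissible $K$ comes from a jointly Gaussian coupling. Thus $f(M^{-1})$ is the squared GBW distance of [2], and $\mathcal P_k,\mathcal S_k$ are the distances of [5].

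**Organization of paper.** Section 2 states the results for matrices and shows their limits. Section 3 extends them to Hilbert spaces and to unitized Hilbert-Schmidt operators. Section 4 applies them to the robust GBW and Alpha-Procrustes distances, and Section 5 concludes. All proofs are in the appendices.

## 2 Universal alignments: the finite dimensional setting

### 2.1 One rotation and one coupling

**Theorem 2.1 (Universal Procrustes alignment).** For all $A,B\in\mathbb R^{m\times n}$ there exists $U_\star\in\mathbb O(n)$ such that, for every unitarily invariant norm $\|\cdot\|_\Phi$,
$$\|A-BU_\star\|_\Phi\le 35\min_{U\in\mathbb O(n)}\|A-BU\|_\Phi .$$

No assumption is made on the rank or the conditioning. The choice $A=M^{-1/2}X^\alpha$, $B=M^{-1/2}Y^\alpha$ covers the generalized Alpha-Procrustes problem of [1], with no commutation between $M$, $X$ and $Y$.

Theorem 2.1 follows from its analogue for couplings. From now on,
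$$\kappa=35/\sqrt2<25 .$$

**Theorem 2.2 (Universal Gaussian coupling).** For all $m\times m$ matrices $X,Y\succeq0$ there exists $V_\star\in\mathcal V(X,Y)$ such that
$$\|V_\star^{1/2}\|_{(k)}\le\kappa\,\|V^{1/2}\|_{(k)}\qquad\text{for all }V\in\mathcal V(X,Y)\text{ and all }k. \tag{2.1}$$
Consequently $\|V_\star\|_\Phi\le\kappa^2\|V\|_\Phi$ for every such $V$ and every unitarily invariant norm.

**Remark 2.1.** The proof finds $V_\star$ by solving $m+2$ semidefinite programs, and then $U_\star$ by a polar decomposition (Appendix B.4).

### 2.2 Projection robust and subspace robust distances

**Theorem 2.3 (Gap of the convex relaxation).** For all $m\times m$ matrices $X,Y\succeq0$ and all $k\ge1$,
$$\mathcal P_k^2\le\mathcal S_k^2\le\frac{4k-2}{k+1}\,\mathcal P_k^2 . \tag{2.2}$$
In particular $\mathcal S_k\le2\,\mathcal P_k$.

Theorems 2.2 and 2.3 together give a local-to-global principle. Suppose that, for each $k$, the images of the two Gaussians under any rank $k$ projection can be coupled at root mean square distance at most $\varepsilon_k$. These couplings need not be compatible with each other. Then **one coupling achieves $50\,\varepsilon_k$ on every projection of every rank $k$ at the same time**.

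### 2.3 Limits of the results

The closed-form solution does not satisfy Theorem 2.1 with any constant.

**Proposition 2.1 (Loss of the polar solution).** Let $U_F$ be the Frobenius minimizer for invertible $A,B\in\mathbb R^{m\times m}$. In the operator norm and in the trace norm,
$$\sup_{AA^*\ne BB^*}\ \frac{\|A-BU_F\|_\Phi}{\min_U\|A-BU\|_\Phi}\ge\frac{\log m-1}{\pi}.$$

Next, the two distances in (2.2) are different in general.

**Proposition 2.2 (Strict gap and hardness).**

1. For $2\le k<m$ there are $X,Y\succ0$ with $\mathcal P_k<\mathcal S_k$. Moreover, no convex set $\mathcal C$ of positive semidefinite matrices satisfies $\mathcal P_k^2=\sup_{\mathcal C}f$ for all $X,Y\succ0$.
2. Given rational $X,Y\succ0$ and $k$, it is NP-hard to decide whether $\mathcal P_k^2\ge k$.

In [1, Appendix E.1] the projection robust distance is identified with a maximum of GBW distances over a convex set. By part 1, this cannot hold exactly with a set that is independent of the data. By Theorem 2.3, it holds within a factor $2$.

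Finally, Theorem 2.2 fails for general measures.

**Proposition 2.3 (Non-Gaussian measures).** For every even $n$ there are two finitely supported probability measures on $\mathbb R^{n+1}$ with the following property. For each of their couplings $\pi$, either $\|V_\pi\|$ or $\operatorname{tr}V_\pi$ is at least $\sqrt n/3$ times its minimum over all couplings.

## 3 Universal alignments: infinite dimensional setting

The constants above do not involve the dimension, and they survive the passage to $\mathcal H$.

**Theorem 3.1 (Infinite dimensional universal coupling).** Let $X,Y\succeq0$ be bounded operators on $\mathcal H$. Then (2.2) holds, and some $V_\star\in\mathcal V(X,Y)$ satisfies (2.1).

For trace class $X,Y$, we write $\pi_\star$ for a Gaussian coupling with displacement operator $V_\star$.

We next turn to the unitized setting of [1, 3]. Let $X,Y$ be self-adjoint Hilbert-Schmidt operators, and let $\delta>0$ be such that $X+\delta I$ and $Y+\delta I$ are positive and invertible. For $\alpha>0$ put
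$$A=(X+\delta I)^\alpha,\qquad B=(Y+\delta I)^\alpha . \tag{3.1}$$
Both operators differ from $\delta^\alpha I$ by a Hilbert-Schmidt operator. The admissible alignments form the group $\mathbb U_2$ of orthogonal operators $U$ for which $U-I$ is Hilbert-Schmidt.

**Corollary 3.1 (Infinite dimensional universal alignment).** Let $A,B$ be bounded invertible operators with $A-B$ Hilbert-Schmidt. There exists $U_\star\in\mathbb U_2$ such that
$$\|A-BU_\star\|_{(k)}\le35\,\|A-BU\|_{(k)}\qquad\text{for all orthogonal }U\text{ and all }k .$$

This applies to the pair (3.1). It also applies after both operators are multiplied on the left by $(M+\rho I)^{-1/2}$, with $M\succeq0$ and $\rho>0$, as in the extended Mahalanobis norm of [1].

## 4 Applications to the generalized Alpha-Procrustes geometries

### 4.1 The infinite dimensional robust GBW metric

For a family $\mathcal C$ of bounded positive weights, the robust GBW distance is given by $d_{\mathcal C}^2=\sup_{\Omega\in\mathcal C}f(\Omega)$. We call $\mathcal C$ *rotation invariant* if $O\mathcal CO^*=\mathcal C$ for every orthogonal $O$. Any family defined by spectral constraints is of this kind, including nonconvex ones such as a rank bound or a prescribed spectrum.

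**Theorem 4.1 (All rotation invariant robust distances).** Let $X,Y,V_\star$ be as in Theorem 3.1. For every bounded $\Omega\succeq0$,
$$\sup_O f(O\Omega O^*)\le\sup_O\operatorname{tr}(O\Omega O^*V_\star)\le\sum_j\lambda_j(\Omega)\lambda_j(V_\star)\le16\kappa^2\sup_O f(O\Omega O^*), \tag{4.1}$$
where $O$ runs over the orthogonal operators. In particular, if $X,Y$ are trace class, then for every rotation invariant $\mathcal C$,
$$d_{\mathcal C}\le\sup_{\Omega\in\mathcal C}\left(\int\langle\Omega(x-y),x-y\rangle\,d\pi_\star\right)^{1/2}\le100\,d_{\mathcal C}.$$

On the left, the coupling is optimized after the weight is known. In the middle, it is chosen before even the family $\mathcal C$ is known.

### 4.2 A spectral signature without commutativity

For the pair (3.1) and a bounded weight $\Omega\succeq0$, the generalized Alpha-Procrustes distance is
$$d^\alpha_\Omega=\frac1\alpha\inf_{U\in\mathbb U_2}\|\Omega^{1/2}(A-BU)\|_2 .$$
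In [1, Proposition 4.2], its limit as $\alpha\to0$ is written, for a truncated weight, as a weighted sum of squares. That formula requires the weight and both operators to share an eigenbasis. For the most discriminating orientation of the weight, a formula of the same shape holds up to a constant without this assumption.

**Corollary 4.1 (Alpha-Procrustes signature).** For the pair (3.1), the operator $U_\star$ of Corollary 3.1 can be chosen so that the sequence $\sigma_j=s_j(A-BU_\star)/\alpha$ satisfies, for every bounded $\Omega\succeq0$,
$$\sup_O d^\alpha_{O\Omega O^*}\le\Big(\sum_j\lambda_j(\Omega)\,\sigma_j^2\Big)^{1/2}\le140\,\sup_O d^\alpha_{O\Omega O^*}.$$

The sequence $\sigma$ belongs to the pair $(A,B)$ and does not depend on the weight. It is not determined by the two spectra alone.

## 5 Discussions

Procrustes based geometries need only one alignment per pair of objects, if absolute constants are allowed. We have shown that:

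- One orthogonal matrix is within a factor $35$ of optimal in every unitarily invariant norm, while the polar solution can lose a logarithm.
- One Gaussian coupling is within a factor $25$ of every subspace robust distance, $50$ of every projection robust distance, and $100$ of every rotation invariant robust GBW distance.
- For Gaussians, the convex relaxation of the projection robust distance loses at most a factor $2$.
- The same constants hold on Hilbert spaces.

We do not claim that these constants are sharp. Finding the best ones, and finding a closed form for a universal alignment, are left open.

## Appendix A. Known results used in the analysis

We use the minimax theorem for bilinear functions and the following standard facts (for the matrix statements, see [25, 26]).

- **(F1)** If $\|D\|_{(k)}\le c\|E\|_{(k)}$ for all $k$, then $\|DD^*\|_{(k)}\le c^2\|EE^*\|_{(k)}$ for all $k$. For matrices of the same size, also $\|D\|_\Phi\le c\|E\|_\Phi$ in every unitarily invariant norm.
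- **(F2)** For matrices, $\langle E,D\rangle:=\operatorname{tr}(E^*D)\le\sum_js_j(E)s_j(D)$. For $V\succeq0$, the norm $\|V\|_{(k)}$ is the supremum of $\operatorname{tr}(\Omega V)$ over $0\preceq\Omega\preceq I$ with $\operatorname{tr}\Omega\le k$, and projections suffice.
- **(F3)** The block matrix of Definition 1.1 is positive if and only if $K=X^{1/2}C_0Y^{1/2}$ with $\|C_0\|\le1$.
- **(F4)** For matrices $Q,Q'\succ0$, the equation $RQR=Q'$ has a unique solution $R\succ0$, which is smooth in $(Q,Q')$. It is the optimal transport map from $\mathcal N(0,Q)$ to $\mathcal N(0,Q')$.
- **(F5)** Each $\lambda_j$ is monotone for the order $\preceq$. If $V\succeq0$ and finite rank projections $P_n$ increase to $I$, then $\lambda_j(P_nVP_n)\uparrow\lambda_j(V)$.

By its definition, $f$ is monotone, positively homogeneous and superadditive. Put
$$g(u)=\big(\langle Xu,u\rangle^{1/2}-\langle Yu,u\rangle^{1/2}\big)^2 .$$
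The first lemma is the weighted form of an identity in [19]. See [20] for its quantum version.

**Lemma A.1.** On $\mathbb R^m$, for every $\Omega\succeq0$,
$$f(\Omega)=\max\Big\{\sum_ig(w_i):\ \sum_iw_iw_i^*=\Omega\Big\},$$
where the sums are finite.

*Proof.* By Cauchy-Schwarz, $\langle Vu,u\rangle\ge g(u)$ for all $V\in\mathcal V(X,Y)$. This gives the inequality $\ge$.

Suppose that $X,Y,\Omega\succ0$. Let $T\succ0$ solve $T\Omega^{1/2}X\Omega^{1/2}T=\Omega^{1/2}Y\Omega^{1/2}$. Take an orthonormal basis with $Te_i=t_ie_i$, and put $w_i=\Omega^{1/2}e_i$. If $x\sim\mathcal N(0,X)$, then $y=\Omega^{-1/2}T\Omega^{1/2}x$ has covariance $Y$, and $\langle y,w_i\rangle=t_i\langle x,w_i\rangle$ with $t_i>0$. For this coupling $\langle Vw_i,w_i\rangle=g(w_i)$, so $\operatorname{tr}(\Omega V)=\sum_ig(w_i)$.

In general, add $\varepsilon I$ to $X,Y,\Omega$ and pass to a convergent subsequence of the cross-covariances and of the $m$ vectors $w_i$. ∎

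For a contraction $C$, put
$$V(C)=AA^*+BB^*-AC^*B^*-BCA^*=(A-BC)(A-BC)^*+B(I-CC^*)B^*. \tag{A.1}$$
This is an element of $\mathcal V(AA^*,BB^*)$. The idea of replacing a contraction by its polar factor at the cost of a factor $2$ appears in Singh's work on Stinespring dilations [21].

**Lemma A.2.** If $C=U|C|$ is a contraction and $U$ is orthogonal, then $(A-BU)(A-BU)^*\preceq2V(C)$.

*Proof.* Expanding both sides shows that
$$2V(C)=(A-BU)(I+|C|)(A-BU)^*+(A+BU)(I-|C|)(A+BU)^*.$$
Now use $0\preceq|C|\preceq I$. ∎

## Appendix B. Proofs for the finite dimensional setting

### B.1 Reduction to a linear problem

Every element of $\mathcal V(X,Y)$ vanishes on $\ker(X+Y)$. To prove Theorem 2.2, we may therefore assume that
$$G=\Big(\frac{X+Y}2\Big)^{1/2}\succ0 .$$
Consider the affine space
$$\mathcal D=\{D\in\mathbb R^{m\times m}:\ DG+GD^*=X-Y\}.$$
It contains $\frac12(X-Y)G^{-1}$.

**Lemma B.1 (Linearization).**

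1. For every $V\in\mathcal V(X,Y)$ there is $D\in\mathcal D$ with $DD^*\preceq V$.
2. For every $D\in\mathcal D$ there is $V\in\mathcal V(X,Y)$ with $V\preceq2DD^*$.

*Proof.* (1) Let $(x,y)$ be a coupling with displacement matrix $V$. Put $d=x-y$ and $s=(x+y)/2$. Then
$$xx^*-yy^*=ds^*+sd^*,\qquad \mathbb E\,ss^*=G^2-V/4\preceq G^2 .$$
Hence $D=\mathbb E[ds^*]G^{-1}$ lies in $\mathcal D$. For all $u,v$,
$$\langle D^*u,v\rangle=\mathbb E\big[\langle d,u\rangle\langle G^{-1}s,v\rangle\big]\le\langle Vu,u\rangle^{1/2}|v| ,$$
so $DD^*\preceq V$.

(2) Fix $u$, and put $a=\langle Xu,u\rangle^{1/2}$ and $b=\langle Yu,u\rangle^{1/2}$. Since $|Gu|^2=(a^2+b^2)/2$,
$$|a^2-b^2|=2|\langle D^*u,Gu\rangle|\le\sqrt2\,(a+b)\,|D^*u| .$$
Thus $g(u)\le2|D^*u|^2$. Lemma A.1 now gives $f(\Omega)\le2\operatorname{tr}(\Omega DD^*)$ for all $\Omega\succeq0$. The set $\mathcal V(X,Y)$ is compact and convex, so the minimax theorem yields
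$$\min_{V\in\mathcal V(X,Y)}\ \max_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\operatorname{tr}\big(\Omega(V-2DD^*)\big)\le0 .$$
A minimizer satisfies $V\preceq2DD^*$. ∎

### B.2 A truncation that preserves symmetry

The dual variables of the linear problem are the matrices $W=HG$ with $H$ symmetric. Cutting off the singular values of $W$ at a level $t$ destroys this form. The next lemma restores it, with an error that involves only the singular values above $t$ and a constant that does not depend on $G$.

**Lemma B.2 (Truncation).** Let $G\succ0$, let $H$ be symmetric, and put $W=HG$ and $|W|=(W^*W)^{1/2}$. For $t>0$ define, by functional calculus,
$$T=\max(1,|W|/t),\qquad W_t=WT^{-1},\qquad L(t)=\log\det T .$$
There is a symmetric matrix $H_t$ such that
$$\|H_tG\|\le3t,\qquad\|H_tG-W_t\|_1\le4t\,L(t). \tag{B.1}$$

*Proof.* Note that $T\succeq I$ and $\|W_t\|\le t$. Put $Q=G^{-1}T^2G^{-1}$, so that $Q\succeq G^{-2}$. By (F4), there is $R\succ0$ with
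$$RQR=G^{-2}.$$
If $Rv=rv$, then $r^2\langle Qv,v\rangle=\langle G^{-2}v,v\rangle\le\langle Qv,v\rangle$. Taking determinants in the equation as well, we obtain
$$0\prec R\preceq I,\qquad-\log\det R=L(t).$$

Let $S=G^{-1}RG$ and $O=TS$. Then $O^*O=G(RQR)G=I$. Thus $O$ is orthogonal, $S=T^{-1}O$ is a contraction, and $\operatorname{tr}S=\operatorname{tr}R$.

Define
$$\Theta=R(2I-R)=I-(I-R)^2,\qquad H_t=\Theta H\Theta .$$
Then $H_t$ is symmetric and $\|\Theta\|\le1$. Since $\Theta G=GS(2I-S)$ and $WS=W_tO$,
$$H_tG=\Theta\,W_t\,O(2I-S).$$
This proves the first bound in (B.1).

For the second bound, write $O=S+(I-T^{-1})O$. Then
$$O(2I-S)=I-(I-S)^2+(I-T^{-1})O(2I-S),$$
and hence
$$H_tG-W_t=-(I-R)^2W_t+\Theta W_t\big[-(I-S)^2+(I-T^{-1})O(2I-S)\big].$$
It follows that
$$t^{-1}\|H_tG-W_t\|_1\le\operatorname{tr}\big[(I-R)^2\big]+\|I-S\|_2^2+3\operatorname{tr}(I-T^{-1}).$$
The middle term is controlled through the trace of $S$:
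$$\|I-S\|_2^2=m-2\operatorname{tr}R+\operatorname{tr}T^{-2}\le2\operatorname{tr}(I-R)-\operatorname{tr}(I-T^{-1}).$$
Therefore
$$t^{-1}\|H_tG-W_t\|_1\le\operatorname{tr}\big[2(I-R)+(I-R)^2\big]+2\operatorname{tr}(I-T^{-1}).$$
For $0<r\le1$ we have $(1-r)+\frac12(1-r)^2\le-\log r$. Applied to the eigenvalues of $R$ and of $T^{-1}$, this bounds each of the two terms by $2L(t)$. ∎

### B.3 Solution of the linear problem

**Proposition B.1.** Let $\varphi(k)=\min_{D\in\mathcal D}\|D\|_{(k)}$. There is $D_\star\in\mathcal D$ with $\|D_\star\|_{(k)}\le\frac{35}2\varphi(k)$ for $1\le k\le m$.

*Proof.* Put $\varphi(0)=0$. As a minimum of concave nondecreasing sequences, $\varphi$ is concave and nondecreasing. Its increments $\beta_k=\varphi(k)-\varphi(k-1)$ are therefore nonnegative and nonincreasing.

For symmetric $H$, put $\ell(H)=\frac12\operatorname{tr}(H(X-Y))$. Then $\ell(H)=\langle HG,D\rangle$ for every $D\in\mathcal D$. Choose a $D$ that attains $\varphi(k)$. Its singular values of index greater than $k$ are at most $\varphi(k)/k$, so (F2) gives
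$$\ell(H)\le\Big(\|HG\|+\frac{\|HG\|_1}k\Big)\varphi(k). \tag{B.2}$$

We claim that every symmetric $H$ satisfies
$$\ell(H)\le\frac{35}2\sum_j\beta_j\,s_j(HG). \tag{B.3}$$

**Step 1: one scale.** Fix $H$ and use the notation of Lemma B.2. Let $N(\tau)$ be the number of singular values of $W$ that exceed $\tau$, and put $F(\tau)=\varphi(N(\tau))$. Then
$$\int_0^\infty F=\sum_j\beta_js_j(W),\qquad L(t)=\int_t^\infty N(\tau)\frac{d\tau}\tau,\qquad\|W_{5t}-W_t\|_1=\int_t^{5t}N .$$

Let $0<t<\|W\|$ and $E=(H_{5t}-H_t)G$. By (B.1),
$$\|E\|\le18t,\qquad\|E\|_1\le\int_t^{5t}N+4tL(t)+20tL(5t).$$
Take $k=N(t)\ge1$. For $\tau\ge t$ we have $N(\tau)\le k$, so concavity gives $N(\tau)\varphi(k)/k\le F(\tau)$. Put $J(t)=t\int_t^\infty F(\tau)\,d\tau/\tau$. Then (B.2), applied to $H_{5t}-H_t$, yields
$$\ell(H_{5t})-\ell(H_t)\le\Psi(t):=18tF(t)+\int_t^{5t}F+4J(t)+4J(5t). \tag{B.4}$$
For $t\ge\|W\|$, (B.1) forces $H_t=H$. Hence (B.4) holds for all $t>0$.

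**Step 2: all scales.** By (B.1), $H_t\to0$ as $t\to0$. For each $\theta\in[0,1]$, telescoping gives $\ell(H)\le\sum_{i\in\mathbb Z}\Psi(5^{i+\theta})$. We average over $\theta$ and use Fubini's theorem:
$$\ell(H)\le\frac1{\log5}\int_0^\infty\Psi(t)\frac{dt}t=\frac{18+\log5+4+4}{\log5}\int_0^\infty F .$$
Since $1+26/\log5<17.2$, this proves (B.3).

**Step 3: separation.** Suppose that $\mathcal D$ is disjoint from the compact convex set
$$\mathcal K=\{D:\ \|D\|_{(k)}\le\tfrac{35}2\varphi(k)\text{ for }1\le k\le m\}.$$
Then some $W$ satisfies $\sup_{\mathcal K}\langle W,\cdot\rangle<\inf_{\mathcal D}\langle W,\cdot\rangle$.

A linear function that is bounded below on an affine space is constant there. Since $\mathcal D+GZ=\mathcal D$ for every skew-symmetric $Z$, the matrix $W^*G$ is symmetric. Hence $W=HG$ with $H$ symmetric, and the infimum equals $\ell(H)$.

Write a singular value decomposition $W=\sum_js_j(W)u_jv_j^*$. The set $\mathcal K$ contains $\frac{35}2\sum_j\beta_ju_jv_j^*$. Thus $\frac{35}2\sum_j\beta_js_j(W)<\ell(H)$, which contradicts (B.3). ∎

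### B.4 Proofs of Theorems 2.1 and 2.2

Take $D_\star$ from Proposition B.1. By Lemma B.1(2), there is $V_\star\in\mathcal V(X,Y)$ with $V_\star\preceq2D_\star D_\star^*$. By Lemma B.1(1), $\varphi(k)\le\|V^{1/2}\|_{(k)}$ for every $V\in\mathcal V(X,Y)$. Hence
$$\|V_\star^{1/2}\|_{(k)}\le\sqrt2\cdot\tfrac{35}2\,\varphi(k)\le\kappa\,\|V^{1/2}\|_{(k)} .$$
Together with (F1), this proves Theorem 2.2. The semidefinite programs of Remark 2.1 are those for $\varphi(1),\dots,\varphi(m)$, for $D_\star$ and for $V_\star$.

For Theorem 2.1, take $X=AA^*$ and $Y=BB^*$. By (F3) and the polar decompositions of $A$ and $B$, we have $V_\star=V(C)$ for some $n\times n$ contraction $C$. Write $C=U_\star|C|$ with $U_\star\in\mathbb O(n)$. Every $U\in\mathbb O(n)$ gives an element $V(U)=(A-BU)(A-BU)^*$ of $\mathcal V(X,Y)$. So Lemma A.2 and (2.1) yield
$$\|A-BU_\star\|_{(k)}\le\sqrt2\,\|V_\star^{1/2}\|_{(k)}\le35\,\|A-BU\|_{(k)} \tag{B.5}$$
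for all $k$. We conclude by (F1). ∎

### B.5 Proof of Theorem 2.3

The inequality $\mathcal P_k\le\mathcal S_k$ is immediate. Put $\Gamma=\mathcal S_k^2$, which we may assume to be positive. By (F2) and the minimax theorem, $\Gamma=f(\Omega)$ for some $0\preceq\Omega\preceq I$ with $\operatorname{tr}\Omega\le k$. Lemma A.1 provides nonzero vectors with
$$\Omega=\sum_iw_iw_i^*,\qquad\Gamma=\sum_ig(w_i).$$

We select at most $k$ of them by the upper barrier method of [22], with a weighted potential as in [23]. More precisely, we construct $Z_0=0,Z_1,\dots,Z_{k-1}$ such that
$$Z_j\prec(k+j)I,\qquad\operatorname{tr}(\Omega J_j)\le1,\qquad\text{where }J_j=\big((k+j)I-Z_j\big)^{-1}. \tag{B.6}$$
For $j=0$ this holds because $\operatorname{tr}\Omega\le k$.

Given $Z_j$, put $J'=((k+j+1)I-Z_j)^{-1}$ and $\eta=\operatorname{tr}(\Omega(J_j-J'))$. Since $J_j-J'=J_jJ'\succeq J'^2$, we have $\eta\ge\operatorname{tr}(J'\Omega J')>0$. Define
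$$c_i=\langle J'w_i,w_i\rangle+\eta^{-1}\langle J'\Omega J'w_i,w_i\rangle .$$
The second term is positive, because $\Omega\succeq w_iw_i^*$. Since $\Omega\preceq I$,
$$\sum_ic_i=\operatorname{tr}(\Omega J')+\eta^{-1}\operatorname{tr}(J'\Omega J'\Omega)\le2 .$$
Hence some index $i$ satisfies $g(w_i)/c_i\ge\Gamma/2$. Set $Z_{j+1}=Z_j+w_iw_i^*/c_i$.

As $\langle J'w_i,w_i\rangle<c_i$, we have $Z_{j+1}\prec(k+j+1)I$. The Sherman-Morrison formula gives
$$\operatorname{tr}(\Omega J_{j+1})=\operatorname{tr}(\Omega J')+\frac{\langle J'\Omega J'w_i,w_i\rangle}{c_i-\langle J'w_i,w_i\rangle}=\operatorname{tr}(\Omega J')+\eta=\operatorname{tr}(\Omega J_j).$$
So (B.6) is preserved.

For the last step, use $c_i=\langle J_{k-1}w_i,w_i\rangle$ instead. These numbers sum to at most $1$, so some $i$ satisfies $g(w_i)/c_i\ge\Gamma$. By Cauchy-Schwarz, $w_iw_i^*/c_i\preceq J_{k-1}^{-1}$, and therefore
$$Z_k:=Z_{k-1}+w_iw_i^*/c_i\preceq(2k-1)I .$$

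Let $P$ be the projection onto the range of $Z_k$. It has rank at most $k$, and $Z_k\preceq(2k-1)P$. Since $g$ is homogeneous of degree two, Lemma A.1 gives
$$(2k-1)f(P)\ge f(Z_k)\ge(k-1)\frac\Gamma2+\Gamma=\frac{k+1}2\,\Gamma .$$
This is (2.2). ∎

### B.6 Proof of Proposition 2.1

The obstruction is triangular truncation, as it is for the operator absolute value [24].

Let $A=G=\operatorname{diag}(g_1,\dots,g_m)$ with $g_i=\tau^i$, and let $B=G+\varepsilon D$ for small $\varepsilon>0$. Let $T\succ0$ solve $TG^2T=BB^*$. The matrix $U=B^{-1}TG$ is orthogonal and satisfies $U^*B^*A=GTG\succ0$, so $U=U_F$.

By (F4), $T=I+\varepsilon H+O(\varepsilon^2)$, where $HG^2+G^2H=GD^*+DG$. Hence
$$A-BU_F=-\varepsilon HG+O(\varepsilon^2),\qquad(HG)_{ij}=\frac{g_ig_jD_{ji}+g_j^2D_{ij}}{g_i^2+g_j^2}.$$
As $\tau\to\infty$, the matrix $HG$ tends to the upper triangular part of $D$. On the other hand, $\min_U\|A-BU\|_\Phi\le\varepsilon\|D\|_\Phi$. Letting $\varepsilon\to0$ and then $\tau\to\infty$, we see that the supremum is at least the norm of triangular truncation.

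By duality, this norm is the same for the operator and trace norms. Take $D_{ij}=1/(j-i)$ with zero diagonal. Hilbert's inequality gives $\|D\|\le\pi$. Testing on the constant vector, the upper triangular part has norm at least
$$\frac1m\sum_{d=1}^{m-1}\frac{m-d}d\ge\log m-1 .\qquad\blacksquare$$

### B.7 Proof of Proposition 2.2

Let $u_1,\dots,u_r\in\mathbb R^m$ be linearly independent. Define $A$ by $A^*u_i=i\,u_i$ and by $A^*=-\frac12I$ on the orthogonal complement of their span. Put
$$X=AA^*,\qquad Y=(A+I)(A+I)^* .$$
Both matrices are positive definite, and
$$g(u)=\big(|A^*u+u|-|A^*u|\big)^2\le|u|^2 .$$
For $u\ne0$, equality forces $u$ to be an eigenvector of $A^*$. The eigenvalue $-\frac12$ gives $g(u)=0$. So equality holds exactly on the lines $\mathbb Ru_i$.

By Lemma A.1, a projection $P$ of rank at most $k$ has $f(P)\le k$. Equality holds if and only if $P$ has rank $k$ and $P=\sum_ip_iu_iu_i^*$ with $p_i\ge0$. In that case exactly $k$ of the $p_i$ are nonzero, by linear independence. The corresponding vectors $\sqrt{p_i}\,u_i$ are orthonormal, since their Gram matrix has the same nonzero eigenvalues as $P$. The supremum defining $\mathcal P_k$ is attained, so
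$$\mathcal P_k^2\ge k\iff\text{some }k\text{ of the }u_i\text{ are pairwise orthogonal.} \tag{B.7}$$

(1) Take $r=m$, and take unit vectors whose Gram matrix has no zero entry and has norm at most $m/k$. A small perturbation of an orthonormal basis will do. Then $\mathcal P_k^2<k$ by (B.7). However, $\Omega=\frac km\sum_iu_iu_i^*$ satisfies $\Omega\preceq I$ and $\operatorname{tr}\Omega=k$. So $\mathcal S_k^2\ge f(\Omega)\ge k$.

Suppose that a convex set $\mathcal C$ as in the statement exists. For a pair $(X,4X)$ we have $g(u)=\langle Xu,u\rangle$, hence $f(\Omega)=\operatorname{tr}(\Omega X)$. Thus $\sup_{\mathcal C}\operatorname{tr}(\Omega X)=\|X\|_{(k)}$ for all $X\succ0$. In particular $\mathcal C$ is bounded, and the identity extends to all $X\succeq0$. The minimax theorem then gives $\sup_{\mathcal C}f=\mathcal S_k^2$ for every pair, which contradicts the example above.

(2) Given a simple graph on the vertices $1,\dots,r$, use one coordinate for each vertex and one for each edge. Let $u_i$ be the indicator vector of the vertex $i$ and its incident edges. These vectors are linearly independent, and two of them are orthogonal exactly when their vertices are not adjacent. The matrices $X,Y$ are rational and computable in polynomial time. So (B.7) is a reduction from Independent Set. ∎

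### B.8 Proof of Proposition 2.3

Let $e_0,\dots,e_n$ be an orthonormal basis. Take the uniform measures on the points
$$x_i=(-1)^in^{1/4}e_0+\sqrt n\,e_i\qquad\text{and}\qquad y_i=-(-1)^in^{1/4}e_0+\sqrt n\,e_i,\qquad1\le i\le n .$$
The matching $x_i\mapsto y_i$ has $\operatorname{tr}V=4\sqrt n$. The matching that exchanges the indices $2l-1$ and $2l$, for each $l$, has $\|V\|=4$.

If $\pi$ gives total mass $p$ to the pairs $(x_i,y_i)$, then $\|V_\pi\|\ge4p\sqrt n$ and $\operatorname{tr}V_\pi\ge2n(1-p)$. Finally, $\max\{p,(1-p)/2\}\ge1/3$. ∎

## Appendix C. Proofs for the infinite dimensional setting

### C.1 Proof of Theorem 3.1

Let finite rank projections $P_n$ increase to $I$. Regard $X_n=P_nXP_n$ and $Y_n=P_nYP_n$ as matrices on the range of $P_n$. Compression maps $\mathcal V(X,Y)$ into $\mathcal V(X_n,Y_n)$. In particular, $\mathcal P_k(X_n,Y_n)\le\mathcal P_k(X,Y)$.

Consider any sequence $V_n\in\mathcal V(X_n,Y_n)$. Its cross-covariances, extended by zero, have norm at most $(\|X\|\|Y\|)^{1/2}$. Along a subsequence they converge in the weak operator topology. Positivity of the block matrix passes to the limit, so $V_n$ converges weakly to some $V_\infty\in\mathcal V(X,Y)$. For fixed $l$, we have $P_lV_nP_l\to P_lV_\infty P_l$ in norm. By (F5), along this subsequence,
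$$\lambda_j(V_\infty)=\sup_l\lambda_j(P_lV_\infty P_l)\le\liminf_n\lambda_j(V_n)\qquad\text{for all }j. \tag{C.1}$$

First, let $V_n$ be given by Theorem 2.2. For every $V\in\mathcal V(X,Y)$,
$$\|V_n^{1/2}\|_{(k)}\le\kappa\,\|(P_nVP_n)^{1/2}\|_{(k)}\le\kappa\,\|V^{1/2}\|_{(k)} .$$
By (C.1), the limit $V_\star=V_\infty$ satisfies (2.1).

Next, let $V_n$ attain $\mathcal S_k(X_n,Y_n)$. Then (C.1) and Theorem 2.3 give
$$\mathcal S_k^2(X,Y)\le\sup_n\mathcal S_k^2(X_n,Y_n)\le\frac{4k-2}{k+1}\,\mathcal P_k^2(X,Y).$$
The inequality $\mathcal P_k\le\mathcal S_k$ is again immediate. ∎

### C.2 Proof of Corollary 3.1

Apply Theorem 3.1 to $AA^*$ and $BB^*$, and let $K$ be a cross-covariance for $V_\star$. Positivity of the block matrix shows that $C^*=A^{-1}K(B^*)^{-1}$ is a contraction, and $V_\star=V(C)$.

Comparing with $V(I)$ and using (F1), we obtain $\operatorname{tr}V_\star\le\kappa^2\|A-B\|_2^2<\infty$. By (A.1), the operator $A-BC$ is Hilbert-Schmidt. Hence so is
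$$C-I=B^{-1}\big[(BC-A)+(A-B)\big].$$
Thus $C$ is Fredholm of index zero. Its polar factor therefore extends to an orthogonal operator $U_\star$ with $C=U_\star|C|$. Lemma A.2 gives
$$(A-BU_\star)(A-BU_\star)^*\preceq2V_\star . \tag{C.2}$$
So $A-BU_\star$ is Hilbert-Schmidt, and the identity used for $C-I$ shows that $U_\star\in\mathbb U_2$. The estimate follows as in (B.5). ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

The first inequality in (4.1) holds because $V_\star\in\mathcal V(X,Y)$.

For the other two, it suffices to treat weights of finite rank. Indeed, with $P_n$ as above, the operators $\Omega_n=\Omega^{1/2}P_n\Omega^{1/2}$ increase to $\Omega$. They satisfy $\lambda_j(\Omega_n)=\lambda_j(P_n\Omega P_n)\uparrow\lambda_j(\Omega)$ and $f(O\Omega_nO^*)\le f(O\Omega O^*)$, so monotone convergence applies.

Let $\Omega$ have rank $r$, and write $\omega_j=\lambda_j(\Omega)$. The second inequality follows from (F2) by summation by parts.

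For the third, put
$$n_i=2^{i+1}-1,\qquad a_i=\omega_{n_i}-\omega_{n_{i+1}}\ge0\qquad(i\ge0).$$
Only the indices with $n_i\le r$ can have $a_i\ne0$. For each of them, take any projection $\Pi_i$ of rank at most $2^i$. Since $1+2+\dots+2^i=n_i$, there are orthonormal vectors $e_1,\dots,e_r$ such that the span of the first $n_i$ contains the range of $\Pi_i$ for each such $i$.

The operator $\Omega'=\sum_j\omega_je_je_j^*$ is orthogonally equivalent to $\Omega$. Because $\sum_{i:\,n_i\ge j}a_i\le\omega_j$, it satisfies $\Omega'\succeq\sum_ia_i\Pi_i$. Hence $f(\Omega')\ge\sum_ia_if(\Pi_i)$. Taking the supremum over the $\Pi_i$ gives
$$\sup_Of(O\Omega O^*)\ge\sum_ia_i\,\mathcal P_{2^i}^2 . \tag{D.1}$$

In the other direction, $\omega_j\le\sum_{i:\,n_{i+1}>j}a_i$ and $n_{i+1}<4\cdot2^i$. By Theorem 3.1 and (F1),
$$\sum_j\omega_j\lambda_j(V_\star)\le\sum_ia_i\|V_\star\|_{(n_{i+1})}\le4\sum_ia_i\|V_\star\|_{(2^i)}\le4\kappa^2\sum_ia_i\,\mathcal S_{2^i}^2\le16\kappa^2\sum_ia_i\,\mathcal P_{2^i}^2 .$$
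With (D.1), this proves (4.1). The last assertion follows by taking the supremum over $\Omega\in\mathcal C$, since $16\kappa^2=9800<100^2$. ∎

### D.2 Proof of Corollary 4.1

Take $U_\star$ from Appendix C.2, and let $f$ refer to the pair $(AA^*,BB^*)$. The argument for the second inequality in (4.1) applies to any bounded positive operator in place of $V_\star$. Thus
$$\alpha^2(d^\alpha_{O\Omega O^*})^2\le\operatorname{tr}\big(O\Omega O^*\,V(U_\star)\big)\le\alpha^2\sum_j\lambda_j(\Omega)\sigma_j^2 .$$

Conversely, (C.2) gives $\alpha^2\sigma_j^2\le2\lambda_j(V_\star)$. Every $U\in\mathbb U_2$ gives an element $V(U)$ of $\mathcal V(AA^*,BB^*)$, so $f(O\Omega O^*)\le\alpha^2(d^\alpha_{O\Omega O^*})^2$. By (4.1),
$$\sum_j\lambda_j(\Omega)\sigma_j^2\le32\kappa^2\sup_O(d^\alpha_{O\Omega O^*})^2 ,$$
and $32\kappa^2=140^2$. ∎
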